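# Finite-Horizon Laws for Non-Commutative State-Space Models: Almost Laws, Entropy Budgets, and a Sharp Width–Depth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Division criteria identify the finite groups that a state-space model (SSM) can track at every length. They do not say what a model of given width and precision can do at a given length $N$. We study $L$ layers of heads built from a compact group $K$, with input-dependent decay, additive writes, triangular couplings, and unrestricted gates and readout. To each finite group $G$ we attach a normal series $G=G_0\ge G_1\ge\cdots$ and prove a sharp threshold at $O(\log N)$ bits. One head per layer tracks $G/G_L$. With $N^{1/L-\varepsilon}$ heads, accuracy on random words is still at most $1/|G_L|+o(1)$. With $N^{1/L}$ heads it reaches $1$. For complex diagonal heads the relevant subgroup is the derived subgroup $G^{(2L)}$. When it is nontrivial, $m$ heads of $b\ge 2\log_2(mN)+O(1)$ bits have horizon $\Theta((mb)^L)$. We also obtain polynomial lower bounds for arbitrary contractive heads. All results are unconditional. The proofs combine an entropy bound with short words that almost vanish on $K$ but take a prescribed value in $G$.

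**Keywords:** State-space models · State tracking · Length generalization · Compact Lie groups · Almost laws · Entropy

## 1. Introduction

A state-space layer updates each of its heads by an affine rule
$$x_t=A_tx_{t-1}+z_t,\tag{1}$$
whose coefficients depend on the token and on lower layers. The transition $A_t$ is diagonal in Mamba [1], a product of generalized reflections in DeltaProduct [2], and a decayed rotation in the Lie-SSMs of Jia [3]. A standard test of such layers is to output the running product of a word in a finite group $G$.

Jia proves that one layer of $m$ decayed $\mathrm{SO}(3)$ heads, with no writes and an o-minimal readout, can pass this test on all words exactly when $G$ *divides* $\mathrm{SO}(3)^m$. This means that $G$ is a quotient of a finite subgroup. The criterion excludes $S_5$, but it gives an explicit failure length only when the rotations generate a finite group. Meanwhile the excluded model in [3] reaches 85% accuracy at length 16 and falls to 2.7% at length 128.

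This leaves three questions. At what length must such a model fail? How much length can width, precision and depth buy? Which algebraic obstructions survive when precision grows logarithmically with the length? Our contributions are the following.

1. **A Sharp Threshold at Logarithmic Precision (Theorem 1).** For every finite group, compact head group and depth $L$, the required width is either constant or $N^{1/L+o(1)}$. Below the threshold we determine the optimal limiting accuracy.
2. **Horizon Laws at Every Precision (Theorem 2).** Past the horizon, excess accuracy decays exponentially. For diagonal heads the horizon is determined up to a constant factor.
3. **Arbitrary Contractive Heads (Theorem 3).** If a composition factor of $G$ does not divide $\mathrm O(d)$, then $d$-dimensional heads need polynomial memory at every fixed depth.

Section 2 reviews earlier work, Section 3 defines the models, and Section 4 states the results. Section 5 lists examples, and Sections 6–7 discuss scope and conclude. Proofs are in Appendices A–D.

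## 2. Related Work

### 2.1 Criteria for Tracking at All Lengths

Shakerinava et al. [4] show that $L$ complex diagonal layers of fixed finite precision track exactly the groups of derived length at most $L$. Rochau [5] proves a subgroup-chain criterion for bounded continuous stacks with prescribed block sizes. Shikder et al. [6] treat compact transitions in exact arithmetic and name a quantitative theory under decay and noise as an open direction. Like the criterion of [3], these results concern one model that is correct at every length.

### 2.2 Bounds at Finite Length

Merrill et al. [7] place log-precision diagonal SSMs in $\mathsf{TC}^0$. This excludes non-solvable groups if $\mathsf{TC}^0\ne\mathsf{NC}^1$. That method cannot apply to $\mathrm{SO}(3)$ heads, which already solve the $\mathsf{NC}^1$-complete word problem of $A_5$ [8]. Rochau [5] bounds the horizon of one layer whose decays all stay below a constant less than $1$. Our bounds allow decays equal or arbitrarily close to $1$. Modelling precision by state noise follows Maass and Orponen [9].

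### 2.3 Almost Laws, Entropy, and Cascade Constructions

Thom [10] constructed nontrivial words that are uniformly close to the identity on $\mathrm U(d)$. We use his theorem to build such words with a prescribed value in a finite group. Shrinking by commutators is the device behind the Solovay–Kitaev theorem [11], and preserving a finite-group value through commutators is Barrington's [8]. That small entropy increments imply almost invariance is classical in random walk theory [12]. Our upper bounds adapt the Krasner–Kaloujnine cascade [13], the Magnus expansion [14], and blockwise multiplication as in [15].

## 3. Finite-Precision State-Space Cascades

### 3.1 Task, Gates, and Readout

Fix a finite alphabet $\Sigma$ and a homomorphism $\eta:\Sigma^*\to G$. The tokens $a_1,a_2,\dots$ are i.i.d., and we assume that the law of $y_t=\eta(a_1\cdots a_t)$ tends to the uniform law.

A *cascade* has $L$ layers, each with $m$ heads of dimension $D$. Every head starts at a state of norm at most $1$ and evolves by
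$$x_t=A_tx_{t-1}+z_t+\xi_t,\qquad \|z_t\|\le 1.\tag{2}$$
The *gate* $(A_t,z_t)$ is any measurable function of $t$, of $a_t$, and of the states of all lower layers at times $t-1$ and $t$. The errors $\xi_t$ are independent and uniform on $[-2^{-b},2^{-b}]^D$, where $b\ge1$ is the *precision*.

The readout is any measurable, possibly randomized, function of all states at time $N$. We write $\mathrm{Acc}$ for the probability that it equals $y_N$. The whole cascade may depend on $N$. Put
$$\beta=b+\log_2(2mN).$$

### 3.2 Three Families of Heads

* **Diagonal heads** have state space $\mathbb C$, and $A_t$ is a scalar of modulus at most $1$.
* **$K$-heads** are defined for a compact Lie group $K$. Their *shape* is a decomposition $\mathbb R^D=E_1\oplus\dots\oplus E_s$ together with a representation $\pi:K^k\to\prod_i\mathrm O(E_i)$. Their transitions are
$$A_t=\rho_t\,(\pi(g_t)+Y_t),\qquad \rho_t\in[0,1],\quad g_t\in K^k,$$
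where $Y_t$ is strictly block upper triangular and $\|Y_t\|\le1$. They include the $\mathrm{SO}(d)$ and $\mathrm{SU}(2)$ heads of [3], and $\mathrm{SE}(3)$ heads with bounded steps.
* **Contractive heads** allow every $D\times D$ matrix of operator norm at most $1$.

The constants $c,C>0$ may depend on the task, the depth and the shape. They never depend on $N,m,b$, the gates or the readout.

### 3.3 Residual Series

For a finite group $H$, let $V_K(H)$ be the least normal subgroup whose quotient divides some power of $K$. Let $R_K(H)$ be the last term of the lower central series of $V_K(H)$. Let $V_K(H)^\infty$ be the last term of its derived series. Define
$$G_0=P_0=G,\qquad G_{\ell+1}=R_K(G_\ell),\qquad P_{\ell+1}=V_K(P_\ell)^\infty .$$
All these subgroups are characteristic in $G$.

## 4. Theoretical Results: Almost Laws, Thresholds, and Horizons

### 4.1 Group-Theoretic Foundations

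Jia derives several necessary laws for division. The first proposition shows that laws, taken all together, are also sufficient.

**Proposition 1 (Completeness of Laws; Proof in Appendix A).** *A finite group that satisfies every law common to the finite subgroups of $K$ divides a power of $K$.*

Let $F$ be the free group on letters $x_a$, $a\in H$. The *label* $\bar w\in H$ of $w\in F$ is its value at $x_a=a$. Fix an orthogonal representation $\pi$ of $K^k$ and a radius $\varepsilon_0>0$. Call $w$ a *$\delta$-law* if $\|w(X)-I\|\le\delta$ whenever each matrix $X_a$ lies within $\varepsilon_0$ of $\pi(K^k)$.

**Proposition 2 (Short Almost Laws with Prescribed Labels; Proof in Appendix A).**

**(a)** *For every $\kappa>0$ there are $\varepsilon_0,C$ such that, for all $\delta\in(0,\frac12)$, each element of $R_K(H)$ labels a $\delta$-law of length at most $C\delta^{-\kappa}$.*

**(b)** *For elements of $V_K(H)^\infty$, the same holds with length at most $C\log^2(1/\delta)$.*

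### 4.2 Theorem 1: The Width–Depth Threshold

**Theorem 1 (Complete Dichotomy at Logarithmic Precision; Proof in Appendices B–C).** *Fix $G$, $K$ and $L$.*

**(a) Accuracy ceiling.** *Fix a shape and constants $b_0,\varepsilon>0$. For all large $N$, every cascade of $K$-heads with $b\le b_0\log_2N$ and $m\le N^{1/L-\varepsilon}$ satisfies*
$$\mathrm{Acc}\le \frac1{|G_L|}+2^{-N^{\varepsilon/2}}.$$

**(b) One head attains the ceiling.** *For a suitable fixed shape, one $K$-head per layer with $b=O(\log N)$ determines the coset $y_tG_L$ for all $t\le N$ with certainty.*

**(c) The exponent is sharp.** *For every shape, $m=\lceil N^{1/L}\rceil$ and $b=O(\log N)$ suffice for $\mathrm{Acc}=1$.*

### 4.3 Theorem 2: Horizons at Every Precision

**Theorem 2 (Exponential Decay Past the Horizon; Proof in Appendices B–C).**

**(a) Diagonal heads.** *Every cascade of diagonal heads satisfies*
$$\mathrm{Acc}\le \frac1{|G^{(2L)}|}+2^{-\lfloor N/(Cm\beta)^L\rfloor},$$
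*where $G^{(i)}$ is the derived series. Conversely, $O(1)$ diagonal heads per layer with $b=O(\log N)$ determine $y_tG^{(2L)}$ for all $t\le N$.*

**(b) Non-commutative heads.** *Every cascade of $K$-heads satisfies*
$$\mathrm{Acc}\le \frac1{|P_L|}+2^{-\lfloor N/(Cm\beta^5)^L\rfloor}.$$

**(c) Storage.** *If $b\ge2\log_2N+C$ and $N\le(cmb)^L$, then heads of any of the three families achieve $\mathrm{Acc}=1$.*

The construction in (c) only stores inputs and multiplies them in blocks. Parts (a) and (b) show that an obstructed architecture can do little better.

### 4.4 Theorem 3: Contractive Heads and Exact Arithmetic

**Theorem 3 (Polynomial Memory at Every Depth; Proof in Appendix D).** *Let $K=\mathrm O(d)$ and $P=\bigcap_\ell G_\ell$. Every cascade of $d$-dimensional contractive heads satisfies*
$$\mathrm{Acc}\le\frac1{|P|}+2^{-\lfloor N/(Cm^2\beta^6)^{dL}\rfloor}.$$
*If some composition factor of $G$ does not divide $\mathrm O(d)$, then $P\neq1$. Otherwise a fixed depth and width achieve $\mathrm{Acc}=1$ with $b=O(\log N)$.*

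**Corollary 4 (Noise-Free Models; Proof in Appendix D).**

**(a)** *Suppose $\xi_t=0$, and suppose the gates and output probabilities are $M$-Lipschitz in the states, with $M\ge1$. Then the upper bounds on $\mathrm{Acc}$ hold with $b=C\log_2(2MmN)$ and an added error $1/N$.*

**(b)** *Take $G=S_5$ and the single-layer $\mathrm{SO}(3)^m$ model of [3], with any weights. Some two words of length $N$ with different products have normalized states within distance $C(mN)^2\,2^{-c(N/m)^{1/5}}$.*

## 5. The Resulting Architectural Hierarchy

The third column quotes the all-length results of [3, 4, 5]. The last two follow from Theorems 1–2 at $b=\Theta(\log N)$.

| Target | Heads | Least depth for all lengths | Least depth at constant width | At smaller depth $L$: width needed; ceiling below it |
|---|---|---|---|---|
| $\mathrm{Heis}(\mathbb F_p)$, $F_{20}$ | diagonal | 2 | 1 | not applicable |
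| $S_4$ | diagonal | 3 | 2 | $\Theta(N/\log N)$; $1/4$ |
| $A_5$ | diagonal | none | none | $\Theta(N^{1/L}/\log N)$; $1/60$ |
| $S_5$ | $\mathrm{SO}(3)$ | 2 | 2 | $N^{1-o(1)}$; $1/60$ |
| $A_6$ | $\mathrm{SO}(3)$ | none | none | $N^{1/L-o(1)}$; $1/360$ |

The obstructions of [3] therefore differ greatly in strength. Those for $\mathrm{Heis}(\mathbb F_p)$ and $F_{20}$ disappear with logarithmically many bits and an unrestricted readout. The one for $S_5$ persists until the state is almost large enough to hold the whole input.

## 6. Discussion, Scope, and Limitations

1. **Unrestricted gates.** The lower bounds hold for feed-forward networks of any size between the layers. The constructions use this freedom, and the storage construction also uses the position $t$. They make no claim about trainability. Attention and short convolutions are not modelled.
2. **Remaining gaps.** Theorem 1(b) uses triangular couplings and tensor representations. For plain rotation heads the lower bound holds, but we do not determine exactly which nilpotent extensions they can track. The power of $\beta$ in Theorem 2(b) and the exponent in Theorem 3 are not claimed to be optimal.
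3. **Constants.** Proposition 2 uses compactness. The results for non-commutative heads are therefore scaling laws and give no numerical horizon.

## 7. Conclusion

When the algebra of the heads does not fit the target, a cascade of $K$-heads at logarithmic precision has the same length exponent as plain storage. The subgroup $G_L$ measures what the architecture misses, and $N^{1/L+o(1)}$ is the width needed to recover it.

## Appendix A. Proofs of Propositions 1–2

We use three known results.

* **Jordan's theorem.** The finite subgroups of $K$ have abelian normal subgroups of bounded index.
* **Finite supplements** [16]. Every compact Lie group has a finite subgroup meeting all its components.
* **Thom's theorem** [10]. For all $d$ and $\alpha>0$, some nontrivial two-letter word takes only values within $\alpha$ of $I$ on $\mathrm U(d)$.

### Proof of Proposition 1

Regard $K$ as a real algebraic matrix group. Let $E\le K$ be finite, with an abelian normal subgroup $B$ of bounded index. The group $B$ has boundedly many generators. Hence the centres of the centralizers $C_K(B)$ lie in one semialgebraic family and have boundedly many components.

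The identity component $\mathbb T$ of this centre is a torus normalized by $E$, and $e=[E\mathbb T:\mathbb T]$ is bounded (compare [17]). The class of the extension $E\mathbb T$ in $H^2(E\mathbb T/\mathbb T,\mathbb T)$ is killed by $e$, so it comes from the $e$-torsion of $\mathbb T$. Thus $E\mathbb T=\mathbb TE_1$ for a finite group $E_1$ whose order is at most a constant $J_0$.

Let $Q$ satisfy the laws, and let $F_n\to Q$ be a surjection from a free group of finite rank. Let $A$ be the intersection of the kernels of all homomorphisms $\varphi:F_n\to K$ with image of order at most $J_0$. There are finitely many such kernels, so $A$ has finite index and is finitely generated.

Suppose the image of such a $\varphi$ normalizes a torus $\mathbb T$. For $t\in\mathbb T^n$, define $\varphi_t$ on generators by $x_i\mapsto t_i\varphi(x_i)$. For $w\in A$, the map $t\mapsto\varphi_t(w)$ belongs to the free abelian group $\operatorname{Hom}(\mathbb T^n,\mathbb T)$, and it depends additively on $w$. By the preceding paragraph, every homomorphism with finite image is some $\varphi_t$. So a word killed by all these additive maps is a law and dies in $Q$.

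Since $A$ is finitely generated, finitely many pairs $(\varphi,\mathbb T)$ give a homomorphism $\partial:A\to\mathbb Z^r$ whose kernel dies in $Q$. Choose $q$ with $\partial(A)\cap q\mathbb Z^r\subseteq|Q|\,\partial(A)$. If $w\in A$ is killed by $\varphi_t$ for these pairs and all $q$-torsion $t$, then $\partial(w)\in q\mathbb Z^r$, so $w$ dies in $Q$.

These $\varphi_t$, together with finitely many $\varphi$ defining $A$, give a homomorphism from $F_n$ to a power of $K$. Its image is finite and maps onto $Q$. ∎

### Proof of Proposition 2

Embed $K^k$ in $\mathrm O(D')$ by a representation containing $\pi$, and put $\alpha=1/(6D')$. Let $\mathcal X=(K^k)^H$. For $x\in\mathcal X$, let $C_x$ be the closed group generated by $x$, and let $S_x$ be the commutator subgroup of its identity component. Let $\Lambda\trianglelefteq F$ consist of the laws common to the finite subgroups of $K$. Write $V=V_K(H)$.

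**Step 1: Two facts about $S_x$.**

*(i) If $w\in\Lambda$, then $w(x)\in S_x$.* The identity component of $C_x/S_x$ is a torus. Its torsion subgroups and a finite supplement give a dense increasing union of finite subgroups of $C_x/S_x$. Taking finite supplements in their preimages shows that each is a quotient of a finite subgroup of $K^k$. So $w$ is a law of $C_x/S_x$.

*(ii) If $W\trianglelefteq F$ and $F/W$ satisfies a nontrivial law, then the closure of $W(x)$ contains $S_x$.* The quotient of $C_x$ by this closure satisfies the law. Its identity component is then abelian, because a nonabelian connected compact Lie group contains a free group of rank two.

**Step 2: A finite cover.** By Proposition 1, each $s\in V$ is the label of some $v\in\Lambda$. Let $W$ be the group of elements of $\Lambda$ with trivial label. By Jordan's theorem, $F/W$ satisfies a law $[u_1^e,u_2^e]=1$.

By (i) and (ii), for each $x$ we can therefore multiply $v$ by an element of $W$ so that $\|v(x)-I\|_{\mathrm F}<\alpha$, in Frobenius norm. By compactness, $\mathcal X$ is covered by compact sets $\mathcal X_1,\dots,\mathcal X_r$ with the following property. For all $i$ and $s\in V$, some $v\in\Lambda$ with label $s$ has $\|v-I\|_{\mathrm F}\le\alpha$ on $\mathcal X_i$.

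**Step 3: Arbitrary accuracy on the same cover.** We show that $\alpha$ can be replaced by any $\varepsilon>0$ without changing the cover.

Let $\mathcal S\subset F$ consist of the values of Thom's word, for $D'$ and $\alpha$, on pairs of words with trivial label. The set $\mathcal S$ generates a normal subgroup. The quotient satisfies a nontrivial law, obtained by substituting $|H|$-th powers into Thom's word. So (ii) applies to this subgroup.

List $\mathcal S$ as $g_1,g_2,\dots$ with repetitions, so that longer and longer initial segments of one fixed enumeration occur consecutively. Starting from $v_0=v$, put
$$v_j=(g_j^{-1}v_{j-1}g_j)\;v_{j-1}^{-1}\;(g_jv_{j-1}g_j^{-1}).$$
Every $v_j$ lies in $\Lambda$ and has label $s$.

Evaluate at $x\in\mathcal X_i$. Write $v=v_{j-1}$, $g=g_j$, $u=g^{-1}vg$ and $\Delta=u-v$. Then
$$v_j=v+\Delta-g\Delta g^{-1}-\Delta v^{-1}g\Delta g^{-1},\qquad \Delta=-u\Delta^{\!\top}v .$$
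If $\|v-I\|_{\mathrm F}\le\alpha$, then $g$ and $u$ are within $\alpha$ of $I$, and so
$$\operatorname{tr}v_j-\operatorname{tr}v=\operatorname{tr}(\Delta^{\!\top}g\Delta g^{-1}u)\ge(1-3\alpha)\|\Delta\|_{\mathrm F}^2 .$$
Since $\|v_j-I\|_{\mathrm F}^2=2D'-2\operatorname{tr}v_j$, induction shows that this quantity is nonincreasing. It also follows that $\Delta\to0$ and $v_j-v_{j-1}\to0$.

Take a limit point of the $v_j$ along the starting positions of the initial segments. It lies in $S_x$ by (i). It commutes with every element of $\mathcal S(x)$, so by (ii) it is central in $S_x$. On each irreducible complex constituent it acts as a scalar of determinant $1$, hence as a root of unity of order at most $D'$. Being within $\alpha$ of $I$, it equals $I$.

Thus $\|v_j-I\|_{\mathrm F}$ decreases to $0$ pointwise on $\mathcal X_i$. By Dini's theorem the convergence is uniform. We obtain words $v_{i,s}$ with label $s$ that are within $\varepsilon$ of $I$ on $\mathcal X_i$.

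**Step 4: Commutators.** For matrices whose inverses have norm at most $2$,
$$\|[w,v]-I\|\le8\,\|w-I\|\,\|v-I\|.\tag{3}$$
Let $P=R_K(H)$, so that $[P,V]=P$. We maintain a conjugation-invariant generating set of $P$, starting with $P$ itself, and one word for each of its elements.

A *round* has stages $i=1,\dots,r$. Stage $i$ replaces the words $w$ by the words $[w,v_{i,s}]$, $s\in V$, and keeps one word per label. The new labels are again conjugation invariant and generate $P$. After $j$ rounds the lengths are $O(2^{rj})$.

Take $\varepsilon\le24^{-2r}$, and let the matrices $X_a$ lie within $\varepsilon_0$ of $\pi(x_a)$, where $x\in\mathcal X_i$. For small $\varepsilon_0$, each $v_{i,s}(X)$ is within $2\varepsilon$ of $I$. Also all the words $v_{i',s}$, all words of the first two rounds, and their inverses have norm at most $2$ at $X$.

By (3), a round multiplies the largest distance to $I$ by at most $24^r\varepsilon$. After two rounds this distance stays below $1/2$ at every stage, so (3) continues to apply. After $j$ rounds it is at most $3(24^r\varepsilon)^j$. Choose $\varepsilon$ so that also $24^r\varepsilon\le2^{-r/\kappa}$. Every element of $P$ is a product of at most $|P|$ generators, which proves (a).

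For (b), the perfect group $V^\infty$ lies in $P$. Start from $\frac1{16}$-laws for its elements, and repeatedly replace the family by its pairwise commutators. The labels keep generating $V^\infty$. Each step multiplies the length by at most $4$ and sends the distance $\delta$ to at most $8\delta^2$. This gives length $O(\log^2(1/\delta))$. ∎

## Appendix B. Proofs of the Lower Bounds in Theorems 1–2

### B.1 Independent Affine Maps

Fix $H\trianglelefteq G$. A $G$-valued random variable is *spread* if it takes each value in some coset of $H$ with probability at least $1/(2|G|)$. For $P\trianglelefteq G$, let $\Pi_P$ average the $G$-coordinate over the cosets of $P$. Write affine maps as $(D+1)\times(D+1)$ matrices, and set
$$\lambda(\Phi)=\min\{1,\,-D^{-1}\log|\det\Phi|\}.$$

A *$\beta$-system* is a sequence of independent pairs $(\Phi_j,u_j)$, $1\le j\le J$, with $u_j\in G$ and $\Phi_j=(\Phi_{j,h})_{h\le m}$. Here $m,J\le2^\beta$, and each $\Phi_{j,h}$ is a composite of at most $2^\beta$ steps of a head with writes of norm at most $2^\beta$. The system *forgets $P$ with error $\varepsilon$* if
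$$\bigl|\mathbb E\,(f-\Pi_Pf)(\Phi_J\cdots\Phi_1,\;u_J\cdots u_1)\bigr|\le\varepsilon$$
for every $f$ with $|f|\le1$ that is $2^\beta$-Lipschitz in its first argument.

**Lemma 5.** *For $\varepsilon,\kappa>0$ there is $C$ such that a $\beta$-system with at least $n$ spread labels forgets $P$ with error $\varepsilon$, in each of these cases.*

| Case | Heads | $P$ | $n$ |
|---|---|---|---|
| 1 | diagonal | $H''$ | $Cm\beta$ |
| 2 | $K$-heads | $R_K(H)$ | $Cm2^{\kappa\beta}$ |
| 3 | $K$-heads | $V_K(H)^\infty$ | $Cm\beta^5$ |
| 4 | contractive, with $\sum_j\mathbb E\lambda(\Phi_{j,h})\le\beta$ for each $h$ | $V_{\mathrm O(D)}(H)^\infty$ | $Cm\beta^6$ |

*Proof.* Products of transitions grow at most polynomially in their length, so all partial products have norm $2^{O(\beta)}$. We can therefore fix $\delta=2^{-O(\beta)}$ so small that the perturbations of size $\delta$ made below change expectations by at most $\varepsilon/2$ in total.

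**Step 1: A budget for decay.** In cases 1–3, raise the scalar decay $\rho$ of each $\Phi_{j,h}$ to $\max(\rho,\delta)$. In case 4, do this to each singular value.

In cases 1–3 we have $\rho\le1-\lambda/2$. Let $j_h$ be the last index with $\sum_{j>j_h}\mathbb E\lambda(\Phi_{j,h})\ge2\log(1/\delta)$, if there is one. By independence, the product of the later decays has expectation at most $\delta$. So we may replace $\Phi_{j,h}$ by the identity for $j\le j_h$. In all cases we now have
$$\sum_j\mathbb E\lambda(\Phi_{j,h})=O(\beta)\qquad\text{for each }h.\tag{4}$$

**Step 2: A budget for entropy.** In cases 1–3, let $\mathcal G$ be the group of maps $x\mapsto\rho(\pi(g)+Y)x+z$ with $\rho>0$ and no norm restrictions. Its right Haar measure is $\rho^{-1}d\rho\,dg\,dY\,dz$. In case 4, let $\mathcal G$ be the full affine group, with right Haar measure $|\det A|^{-D}dA\,dz$.

Let $\zeta\in\mathcal G^m$ be independent of the system, with coordinates independent and uniform on the $\delta$-ball about $I$. Put $\gamma_j=(\Phi_j,u_j)$. Let $\nu_j$ be the law of $(\zeta,1)\gamma_J\cdots\gamma_j$, and let $e_j$ be its entropy relative to Haar measure times counting measure. Right translations preserve this reference measure, so
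$$e_j-e_{j+1}=\mathbb E\,D_{\mathrm{KL}}(\nu_{j+1}\gamma_j\,\|\,\nu_j)\ge0.\tag{5}$$

We have $e_{J+1}\ge-O(m\beta)$. In cases 1–3, each head stays in a set of Haar measure $2^{O(\beta)}$, so $e_1\le O(m\beta)$. In case 4, the entropy relative to Lebesgue measure is at most $O(m\beta)$. Passing to Haar measure adds $D\,\mathbb E(-\log|\det|)$ per head, which is $O(\beta^2)$ by the truncation and (4).

Thus the quantities (5) sum to $O(\mathcal E)$, where $\mathcal E=m\beta$ in cases 1–3 and $\mathcal E=m\beta^2$ in case 4.

**Step 3: Almost invariance.** Some spread index $j$ satisfies
$$e_j-e_{j+1}+\sum_h\mathbb E\lambda(\Phi_{j,h})\le\tau,\qquad\tau=O(\mathcal E/n).$$
Let $u_0H$ be its coset. For each $a\in H$, the event $u_j=u_0a$ has probability at least $1/(2|G|)$. So $\gamma_j$ has a value $\gamma^a=(\Phi^a,u_0a)$ with
$$D_{\mathrm{KL}}(\nu_{j+1}\gamma^a\,\|\,\nu_j)+\sum_h\lambda(\Phi^a_h)\le2|G|\tau.\tag{6}$$
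Put $\omega_a=(\gamma^1)^{-1}\gamma^a$, whose $G$-coordinate is $a$. Two applications of Pinsker's inequality give $\|\nu_j\omega_a-\nu_j\|_1\le4\sqrt{|G|\tau}$. The same bound holds for $\omega_a^{-1}$. Hence every $w\in F$ of length at most $T$ satisfies
$$\|\nu_j\,w(\omega)-\nu_j\|_1\le4T\sqrt{|G|\tau}.\tag{7}$$
This step makes inverse transitions available, although no input word need produce them.

**Step 4: Changing only the label.** For each $p\in P$ we find a word $w$ with label $p$ such that $w(\omega)$ is within $\delta$ of $I$ in every head.

In case 1, $\mathcal G$ is metabelian. Any $w\in F''$ with label $p$ works, so $T=O(1)$.

In the other cases, apply Proposition 2 to $\pi\oplus1$, with $\pi$ the standard representation in case 4. If $\tau$ is below a small constant, (6) makes the block diagonal part of each head of $\omega_a$ lie within $\varepsilon_0/2$ of the compact group. The remaining blocks, including the translation, have norm $2^{O(\beta)}$. Conjugation by a block-scalar matrix of condition number $C2^{O(\beta)}$ makes this remaining part smaller than $\varepsilon_0/2$.

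A $c2^{-O(\beta)}$-law with label $p$ therefore works, and the constant in this exponent does not depend on $\varepsilon_0$. Its length is $T=O(\beta^2)$ in cases 3–4. In case 2, a small enough exponent in Proposition 2(a) gives $\beta T^2\le C2^{\kappa\beta}$.

For the stated $n$, the right side of (7) is at most $\varepsilon/2$. Multiply on the right by the independent product $\gamma_{j-1}\cdots\gamma_1$ and apply $f$. By the Lipschitz bound, we may delete $\zeta$ and the matrix part of $w(\omega)$. So inserting $p$ between $u_j$ and $u_{j-1}$ changes $\mathbb Ef$ by at most $\varepsilon$. Since $P$ is normal in $G$, averaging over $p\in P$ gives $\mathbb E\,\Pi_Pf$. ∎

### B.2 Induction on Layers

Say that the first $\ell$ layers *forget $H$ in time $n_\ell$ with error $\theta_\ell$* if the following holds. Start them at any time $t\le N-n_\ell$ from any state that can occur at that time. Then the joint law $\mu$ of their state at time $t+n_\ell$ and of $\eta(a_{t+1}\cdots a_{t+n_\ell})$ satisfies $\|\mu-\Pi_H\mu\|_1\le\theta_\ell$.

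**Lemma 6.** *Suppose the first $\ell$ layers forget $H$ in time $n_\ell$ with error $\theta_\ell$. Suppose every $O(\beta)$-system with $n$ spread labels forgets $P$ with error $\varepsilon$. Then the first $\ell+1$ layers forget $P$ in time $2nn_\ell$ with error $\varepsilon+8|G|\theta_\ell$.*

*Proof.* Cut the time interval into $2n$ blocks of length $n_\ell$. Condition on the states of the first $\ell$ layers at all block boundaries. These layers form a Markov chain, so the blocks become independent.

Let $u_j$ be the inverse of the product of the tokens in block $j$. Let $\Phi_j$ be the tuple of affine maps that this block applies to layer $\ell+1$. We include all errors in these maps, except the error $\xi$ of the very last step. The pairs $(\Phi_j,u_j)$ form an $O(\beta)$-system.

A law within $1/(2|G|)$ of its $H$-average is spread. By Markov's inequality, each $u_j$ fails to be spread with probability at most $2|G|\theta_\ell$ over the conditioning. So at least $n$ labels are spread, except with probability $4|G|\theta_\ell$.

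The final state of layer $\ell+1$ is $\Phi_{2n}\cdots\Phi_1x+\xi$, where $\|x\|\le2^{O(\beta)}$. Averaging any test function bounded by $1$ over $\xi$ makes it $2^{O(\beta)}$-Lipschitz in the composite map. The hypothesis bounds the conditional error by $\varepsilon$. The exceptional event adds at most $8|G|\theta_\ell$. ∎

With no layers, $G$ is forgotten in constant time with any fixed error. Apply Lemmas 5 and 6 once per layer, with errors small enough that $\theta_L\le1/2$. The cascade then forgets

* $G^{(2L)}$ in time $n_L\le(Cm\beta)^L$, in case 1;
* $G_L$ in time $n_L\le(Cm2^{\kappa\beta})^L$ for any fixed $\kappa>0$, in case 2;
* $P_L$ in time $n_L\le(Cm\beta^5)^L$, in case 3.

Call the forgotten subgroup $P$. The transition kernel of the pair (state, running product) commutes with the projection $I-\Pi_P$. Over $n_L$ steps their composite has $L^1$ operator norm at most $1/2$. So for $N\ge n_L$, the law at time $N$ is within $2^{-\lfloor N/n_L\rfloor}$ of its $P$-average. Under that average, no readout is correct with probability above $1/|P|$. Hence, for all $N$,
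$$\mathrm{Acc}\le1/|P|+2^{-\lfloor N/n_L\rfloor}.\tag{8}$$

This proves the bounds in Theorem 2(a,b). In Theorem 1(a) we have $\beta=O(\log N)$. For small $\kappa$ and large $N$ this gives $n_L\le N^{1-3\varepsilon/4}$, and (8) completes the proof. ∎

## Appendix C. Proofs of the Upper Bounds in Theorems 1–2

Within one head, errors accumulate to at most $N^{O(1)}2^{-b}$. So with $b=O(\log N)$, integer quantities encoded linearly in its state can be recovered exactly.

**Stacking layers.** Let $H\ge P$ be normal subgroups of $G$, and suppose the lower layers determine $y_tH$. Choose coset representatives $r_t$ of $y_tH$ by a fixed rule with $r_0=1$, and write $y_t=h_tr_t$. Then
$$h_t=h_{t-1}\cdot r_{t-1}\eta(a_t)r_t^{-1}.$$
The last factor lies in $H$ and is available to the gates. So a layer that tracks $H/P$ on arbitrary inputs lets the cascade determine $y_tP$.

**Theorem 1(b).** It remains to track, with one head, a group $H$ having a nilpotent normal subgroup $V$ such that $H/V$ is a quotient of a finite $E\le K^k$.

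Lift each input $a\in H$ to $f_a\in E$, and put $f_t=f_{a_1}\cdots f_{a_t}$. Choose a map $\sigma:E\to H$ lifting $E\to H/V$, with $\sigma(1)=1$. Then
$$a_1\cdots a_t=v_1\cdots v_t\,\sigma(f_t),\qquad v_i=\sigma(f_{i-1})\,a_i\,\sigma(f_i)^{-1}\in V.$$
Each $v_i$ depends only on the pair $(f_{i-1},a_i)$. Let $V$ have nilpotency class $q$. By the Magnus expansion [14], $v_1\cdots v_t$ is determined by the numbers $n_t(w)$ of occurrences of $w$ as a subsequence of these pairs, for words $w$ of length at most $q$.

Let $(\mathbf e_f)$ be the standard basis of $\mathbb R^E$, and store $x_t(w)=n_t(w)\mathbf e_{f_t}$. Let $U_a\mathbf e_f=\mathbf e_{ff_a}$, and let $Q_f$ project onto $\mathbf e_f$. For $w=w'(f,a)$,
$$x_t(w)=U_{a_t}x_{t-1}(w)+\mathbf 1[a_t=a]\,U_{a_t}Q_f\,x_{t-1}(w'),$$
and for the empty word the second term is absent.

This recurrence is block triangular. Its diagonal blocks are the values of the right regular representation at $f_{a_t}^{-1}$. By the Peter–Weyl theorem, that representation is a summand of the restriction of an orthogonal representation of $K^k$. Rescaling $x(w)$ by $c^{|w|}$ gives $\|Y_t\|\le1$. So this is one $K$-head. A direct sum gives a common shape for all layers.

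**The converse in Theorem 2(a).** It suffices to track a metabelian $H$. Take $V=H'$ and $E=H/H'$ above, so that $q=1$. For each character $\chi$ of $E$, one diagonal head stores $\chi(f_t)$. For each $a$, a further head starts at $0$ and runs
$$x_t=\chi(f_{a_t})\bigl(x_{t-1}+\mathbf 1[a_t=a]\bigr).$$
Its value is $\chi(f_t)\sum_f n_t((f,a))\overline{\chi(f)}$. Fourier inversion recovers the counts.

**Theorems 2(c) and 1(c).** Use only the transitions $I$ and $0$. When $b\ge2\log_2N+C$, one coordinate holds at least $cb$ digits in base $|G|$ despite the accumulated error. So a layer holds a list of $B\ge cmb$ group elements.

Layer 1 appends each token. Whenever layer $\ell<L$ fills its list, layer $\ell+1$ appends the product of that list, and layer $\ell$ resets at its next step. Up to time $B^L$, the entries not yet passed upward multiply, in order, to $y_t$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 4

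The series $G_\ell$ stabilizes at $P$. So $P$ is perfect, and $V_{\mathrm O(r)}(P)=P$ for all $r\le d$. In this appendix, "spread" refers to $H=P$.

**Lemma 7.** *For $\varepsilon>0$ and $r\le d$, a $\beta$-system of $r$-dimensional contractive heads with at least $C(m^2\beta^6)^r$ spread labels forgets $P$ with error $\varepsilon$.*

*Proof.* Use induction on $r$. For $r=0$, the law of each spread label contains a $P$-invariant part of mass at least $1/(2|G|)$. So boundedly many such labels suffice.

For $r\ge1$, fix a sufficiently small $\delta=2^{-O(\beta)}$. Group the indices into consecutive *runs*, each containing at least $Cm\beta^6$ spread labels. Call head $h$ *slow* in a run if $\sum_j\mathbb E\lambda(\Phi_{j,h})\le2\log(1/\delta)$ over that run, and *fast* otherwise.

For a fast head, the composite over the run has $\mathbb E|\det|^{1/r}\le\delta$. Set its least singular value to zero. Its linear part now has rank at most $r-1$.

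For the slow heads, reveal the composites over the run, with independent uniform errors of size $\delta$ added to their entries. By case 4 of Lemma 5, the joint law of this observation and the label of the run is within any prescribed constant of its $P$-average. Replace each slow composite by the affine contraction nearest to its observed value. For small $\delta$, these replacements change expectations of the test functions by at most $\varepsilon/8$.

Condition on all observations. The runs remain independent, and the slow composites are now constant. As in Lemma 6, at least half the runs have spread labels, except with probability $\varepsilon/8$.

Group the runs into consecutive *segments*, each containing at least $2m+1$ spread runs. In each segment, mark for each head the first and last runs in which it is fast. Some spread run is unmarked. Call it the pivot, and condition on all the other runs. The label of the segment is still spread.

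If a head is slow in the pivot, its map over the segment is constant. If it is fast, its random map $\Phi$ is preceded and followed, within the segment, by constant maps of rank at most $r-1$. Each of these factors through $\mathbb R^{r-1}$ by affine contractions. The segment map therefore has the form $A\circ(p\circ\Phi\circ i)\circ B$, where $A,p,i,B$ are constant and $p\circ\Phi\circ i$ is an affine contraction of $\mathbb R^{r-1}$.

Absorb the constant maps between consecutive random factors into those factors, and use the identity for constant segments. Each full composite is then either constant or, up to constant outer maps, a product of affine contractions of $\mathbb R^{r-1}$, one per segment. The segments form an $O(\beta)$-system of dimension $r-1$, to which induction applies with error $\varepsilon/2$. The reduction costs a factor $O(m^2\beta^6)$ in the number of spread labels. ∎

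**Proof of Theorem 3.** Use Lemma 7 in place of Lemma 5 in Section B.2. This gives (8) with $n_L\le(Cm^2\beta^6)^{dL}$.

Every composition factor of $G_\ell/G_{\ell+1}$ is cyclic or divides a power of $\mathrm O(d)$, and in either case it divides $\mathrm O(d)$. So any other composition factor of $G$ occurs in $P$. If there is none, each chief factor of $G$ is a quotient of a finite subgroup of a power of $\mathrm O(d)$. One layer tracks that subgroup by storing the columns of its matrices. Stack these layers as in Appendix C. ∎

**Proof of Corollary 4.** (a) Run the same gates with and without errors. Let $\Delta_\ell$ be the largest difference between the states of the first $\ell$ layers up to time $N$. States and products of transitions are polynomially bounded, so
$$\Delta_{\ell+1}\le(2mN)^{C}\bigl(2^{-b}+M\Delta_\ell\bigr).$$
For $b=C\log_2(2MmN)$ with a larger $C$, the two accuracies differ by at most $1/N$.

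(b) Normalization removes the decays, and heads that have been sent to zero may be discarded. Let $\Delta>0$ be the least distance in question. If $2^{-b}N\sqrt{3m}<\Delta/2$, nearest-neighbour decoding gives $\mathrm{Acc}=1$. The group $S_5$ divides no power of $\mathrm{SO}(3)$ [3, Theorem 1(b)(iv)], so $P_1=A_5$. Theorem 2(b) then forces $N<Cm\beta^5$. Taking the least admissible integer $b$ gives $\beta\le\log_2\bigl(C(mN)^2/\Delta\bigr)$, and the claim follows. ∎
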